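# A Short Proof of Adaptivity and Robustness in Multi-Task Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Duan and Wang proved that their multi-task estimator, ARMUL, adapts to unknown similarity among tasks and withstands outlier tasks. We give a short proof of this theorem. It compares the minimizer with two explicit competitors and needs only scalar concentration inequalities. The original error bounds follow under fewer assumptions. The argument also covers unequal sample sizes and the clustered and low-rank estimators.

## 1 Introduction

Multi-task learning fits one model to each of several datasets, in the hope that the tasks can borrow strength from one another. A reliable method should profit from similar tasks without being told how similar they are, and a few unrelated tasks should not mislead it.

To fix ideas, let $f_1,\dots,f_m:\mathbb R^d\to\mathbb R$ be the empirical losses of $m$ tasks. Duan and Wang [DW23] proposed the vanilla ARMUL estimator

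$$
(\hat\theta_1,\dots,\hat\theta_m,\hat\beta)\in\operatorname*{argmin}_{\theta_1,\dots,\theta_m,\beta\in\mathbb R^d}\ \sum_{j=1}^m\big[f_j(\theta_j)+\lambda\|\theta_j-\beta\|\big].\tag{1.1}
$$

Suppose that each task has $n$ samples, and that all but an $\varepsilon$ fraction of the true parameters lie within $\delta$ of a common point. Their main theorem bounds the error on each of these related tasks by a multiple of $\sqrt{d/(mn)}+\min\{\delta,\lambda\}+\varepsilon\lambda$. One choice of $\lambda$ serves for all $\varepsilon$ and $\delta$.

We prove the theorem by testing the minimizer against two competitors. The first moves the center and all related tasks to the common point. Each of their losses lies above a cone of slope at most $\lambda$, and the penalty transfers this lower bound from $\hat\theta_j$ to $\hat\beta$. The result is a linear inequality for the error of $\hat\beta$. The second competitor moves a single task. It shows that a related task is at most four times as far from the common point as $\hat\beta$ is.

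**Main contributions.**

- *(Proof)* The main theorem follows from two deterministic lemmas of a few lines each and one covering lemma. Infimal convolutions, oracle estimators and uniform convergence of Hessians are not used.
- *(Theory)* The error bounds need neither Lipschitz Hessians nor small $\varepsilon$. The required sample size is of order $d+\log m$ instead of $d(\log n)(\log m)$.

**Related work.** The estimators, models and rates below are due to [DW23]. Their proof replaces each loss by its infimal convolution with the penalty and shows that the two agree locally. It then identifies the solution without outliers with a pooled estimator, and restores the outliers by a perturbation argument. This takes eleven auxiliary statements and the uniform Hessian bound of [MBM18]. We keep three of their ideas: an $O(\lambda)$ bound disposes of dissimilar tasks, an outlier pulls on the center with force at most $\lambda$, and a gradient shorter than $\lambda$ forces exact pooling.

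Gaussian means with $\delta=0$ were studied earlier in [CD19]. Later work treats non-smooth losses, under other assumptions and with extra logarithms [LWWZ22], similar linear representations [TGF23], and a matrix-weighted penalty for ill-conditioned regression [Kim26]. Under contamination, an error of order $\varepsilon\sqrt{d/n}$ is unavoidable for (1.1) [TLA26]. These papers establish different statements, and we know of no other proof of the theorem itself.

Our tools have classical origins. Lemma A.1(i) is a form of the cone argument for the lasso [BRT09]. Inequality (A.2) is the easy half of the fact that infimal convolution with a norm gives the largest Lipschitz minorant [RW98, Chapter 9]. Lemma B.1 is a finite-sample version of the convexity arguments of [Pol91, HP93].

**Outline.** Section 2 shows the idea for Gaussian means, Section 3 states the results, and Section 4 concludes. Appendices A and B contain the whole proof of the main theorem. Appendices C–E treat extensions and uniqueness.

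**Notation.** We write $[m]=\{1,\dots,m\}$, $\|\cdot\|$ for the Euclidean and spectral norms, and $B(x,r)$ for a closed ball. Let $\|X\|_{\psi_\alpha}=\sup_{p\ge1}p^{-1/\alpha}(\mathbb E|X|^p)^{1/p}$. For a random vector, take the supremum over its projections on unit vectors. Constants, including those hidden by $\lesssim$ and $O(\cdot)$, are positive and depend only on the constants in the assumptions. The values of $c$ and $C$ may change between occurrences.

## 2 Warm-up: Gaussian means

Let $d=1$ and $f_j(\theta)=(\theta-\bar x_j)^2/2$, where $\bar x_j\sim N(0,1/n)$ for $j$ in a set $S$. The other sample means are arbitrary. Put

$$b=\Big|\frac1{|S|}\sum_{j\in S}\bar x_j\Big|+\frac{\lambda|S^c|}{|S|},\qquad r=2b,$$

and suppose that $\max_{j\in S}|\bar x_j|\le\lambda/2$ and $0<r\le\lambda/2$. Since $\theta^2/2\ge r|\theta|-r^2/2$,

$$f_j(\theta)-f_j(0)\ge\varphi_j(\theta):=-\bar x_j\theta+r|\theta|-r^2/2 .$$

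For $j\in S$ the function $\varphi_j$ is $\lambda$-Lipschitz, so

$$f_j(\hat\theta_j)-f_j(0)+\lambda|\hat\theta_j-\hat\beta|\ge\varphi_j(\hat\beta).$$

Resetting $\hat\beta$ and $\{\hat\theta_j\}_{j\in S}$ to zero cannot lower the objective. Hence the left sides sum over $S$ to at most $\lambda|S^c||\hat\beta|$. This gives $(r-b)|\hat\beta|\le r^2/2$, that is, $|\hat\beta|\le2b$.

The quadratic form of the loss entered through one inequality at one radius $r$. We will ask little more of a general loss.

## 3 Theoretical analysis

### 3.1 Problem setup

Task $j$ has a loss $\ell_j$ and i.i.d. samples $\xi_{j1},\dots,\xi_{jn}$, independent across tasks. Let

$$f_j(\theta)=\frac1n\sum_{i=1}^n\ell_j(\theta,\xi_{ji}),\qquad F_j=\mathbb Ef_j,\qquad\theta_j^\star\in\operatorname{argmin}F_j .$$

**Assumption 3.1 (Regularity).** Each $\ell_j(\cdot,\xi)$ is convex and twice differentiable. For constants $\rho,L,M$, we have $\rho I\preceq\nabla^2F_j\preceq LI$ on $B(\theta_j^\star,M)$ for all $j$.

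**Assumption 3.2 (Concentration).** There are $\sigma,\tau$, bounded above by a constant, such that for all $j$, all $\theta\in B(\theta_j^\star,M)$ and all unit vectors $v$,

$$\|\nabla\ell_j(\theta_j^\star,\xi_{j1})\|_{\psi_2}\le\sigma,\qquad\big\|v^\top[\nabla^2\ell_j(\theta,\xi_{j1})-\mathbb E\nabla^2\ell_j(\theta,\xi_{j1})]v\big\|_{\psi_1}\le\tau^2 .$$

Throughout, fix $t\ge0$ and write

$$q=d+\log m+t,\qquad\eta=\sigma\sqrt{q/n}.$$

### 3.2 Vanilla ARMUL

**Assumption 3.3 (Task relatedness).** For some $\varepsilon\in[0,1]$, $\delta\ge0$, $\theta^\circ\in\mathbb R^d$ and $S\subseteq[m]$, we have $|S^c|\le\varepsilon m$ and $\|\theta_j^\star-\theta^\circ\|\le\delta$ for all $j\in S$.

**Theorem 3.1 (Vanilla ARMUL).** *Under Assumptions 3.1–3.3 there are constants $C_0,\dots,C_3$ with the following property. If $C_1\eta<\lambda<C_2\sigma$, then with probability at least $1-e^{-t}$ every solution of (1.1) satisfies*

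$$\max_{j\in S}\|\hat\theta_j-\theta_j^\star\|\le C_0\Big(\sigma\sqrt{\frac{d+t}{mn}}+\min\{\delta,\lambda\}+\varepsilon\lambda\Big),\tag{3.1}$$

$$\max_{j\in[m]}\|\hat\theta_j-\theta_j^\star\|\le C_0\lambda,\tag{3.2}$$

$$\frac1m\sum_{j=1}^m[F_j(\hat\theta_j)-F_j(\theta_j^\star)]\le\frac Lm\sum_{j=1}^m\|\hat\theta_j-\theta_j^\star\|^2\le C_0L\Big(\sigma^2\frac{d+t}{mn}+\min\{\delta^2,\lambda^2\}+\varepsilon\lambda^2\Big).\tag{3.3}$$

*If $\varepsilon=0$ and $\delta\le C_3\lambda$, then on the same event $\hat\theta_1=\dots=\hat\theta_m\in\operatorname{argmin}\sum_jf_j$. The bound (3.1) remains true when $\{f_j\}_{j\notin S}$ are replaced by arbitrary real-valued functions.*

This is the theorem of [DW23, Section 4.3] with four hypotheses removed: Lipschitz Hessians, small $\varepsilon$, $n>Cd(\log n)(\log m)$, and $t<cn/(d\log n)$. Their condition for pooling, $\delta<c\sigma\sqrt{(d+\log m)/n}$, implies ours because $\lambda>C_1\eta$. Under their additional hypotheses the pooled minimizer is also unique (Appendix E). Appendix C gives the version for unequal sample sizes.

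### 3.3 Clustered and low-rank ARMUL

The other estimators of [DW23] solve

$$\min_{\theta_j,\gamma_j}\ \sum_{j=1}^m\big[f_j(\theta_j)+\lambda\|\theta_j-\gamma_j\|\big].\tag{3.4}$$

In the clustered case, $\gamma_j=\beta_{z_j}$ with free centers $\beta_1,\dots,\beta_K$ and labels $z_j\in[K]$. In the low-rank case, $(\gamma_1,\dots,\gamma_m)$ has rank at most $K$.

In the next two theorems, Assumptions 3.1 and 3.2 hold, $\max_j\|\theta_j^\star-\gamma_j^\star\|\le\delta$, and $C_1K\eta<\lambda<C_2\sigma$. For suitable constants $C_1,C_2,C_3$, the conclusions hold for every solution with probability at least $1-e^{-t}$.

**Theorem 3.2 (Clustered ARMUL).** *Let $\gamma_j^\star=\beta^\star_{z_j^\star}$, where the $K\ge2$ centers $\beta_k^\star$ are at least $c_1$ apart and each label occurs at least $c_2m/K$ times. Then*

$$\max_j\|\hat\theta_j-\theta_j^\star\|\lesssim\sigma\sqrt{\frac{K(d+\log K+t)}{mn}}+\min\{K\delta,\lambda\}.$$

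*If $K\delta\le C_3\lambda$, the labels are recovered up to a permutation, and $\hat\theta_j=\hat\beta_{\hat z_j}$ minimizes the pooled loss of its cluster.*

The term $\log K$ does not appear in [DW23], but it is needed when $K$ is unbounded. For Gaussian means with $d=1$, $\delta=0$ and equal clusters, the estimates are $K$ independent cluster averages. Their largest error has order $\sqrt{K\log K/(mn)}$.

**Theorem 3.3 (Low-rank ARMUL).** *Let $\gamma_j^\star=B^\star z_j^\star$, where $B^\star\in\mathbb R^{d\times K}$ has orthonormal columns, $\|z_j^\star\|\le c_1$ and $\frac Km\sum_jz_j^\star z_j^{\star\top}\succeq c_2I$. Then*

$$\max_j\|\hat\theta_j-\theta_j^\star\|\lesssim K\sigma\Big(\sqrt{\frac d{mn}}+\sqrt{\frac{1+\log m+t}n}\Big)+\min\{K\delta,\lambda\}.$$

*If $K\delta\le C_3\lambda$, then $\hat\theta_j=\hat\gamma_j$ for all $j$.*

## 4 Discussions

The proof of Theorem 3.1 examines each loss at no more than four radii, all fixed before the data are drawn. At a fixed radius, convexity turns control at $C^d$ points into control everywhere. This is why empirical strong convexity can be dropped, along with the assumptions needed to establish it.

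We have not optimized constants or reproduced the explicit ones in the deterministic results of [DW23]. Their minimax lower bounds, their comparison with single-task minimizers, and their cardinality-constrained estimator are separate results that we do not revisit.

## Appendix A. Deterministic analysis

Put $a=\rho/8$ and $A=16L$.

**Definition A.1 (Regularity).** Let $\gamma\in\mathbb R^d$ and $r\ge0$. A convex differentiable function $f$ is *$(\gamma,r)$-regular* if

$$f(\gamma+x)-f(\gamma)\ge\langle\nabla f(\gamma),x\rangle+ar(\|x\|-r)\quad\text{for all }x,\tag{R1}$$

$$\|\nabla f(\gamma+x)-\nabla f(\gamma)\|\le Ar\quad\text{for }\|x\|\le r.\tag{R2}$$

### A.1 Personalization

**Lemma A.1.** *Let $f$ be convex and differentiable, let $\lambda>0$, and let $\hat\theta$ minimize $f(\cdot)+\lambda\|\cdot-\beta\|$. Suppose that $\|\nabla f(\gamma)\|\le\lambda/2$.*

- *(i) We have $\|\hat\theta-\gamma\|\le4\|\beta-\gamma\|$.*
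- *(ii) If $f$ is $(\gamma,3\lambda/a)$-regular, then $\|\hat\theta-\gamma\|\le6\lambda/a$.*
- *(iii) If $\|\nabla f(\hat\theta)\|<\lambda$, then $\hat\theta=\beta$.*

*Proof.* Let $x=\hat\theta-\gamma$ and $u=\beta-\gamma$. Comparing $\hat\theta$ with $\gamma$ gives

$$f(\gamma+x)-f(\gamma)\le\lambda(\|u\|-\|x-u\|)\le\lambda\min\{2\|u\|-\|x\|,\ \|x\|\}.$$

By convexity the left side is at least $-\lambda\|x\|/2$, which proves (i). Under (R1) it is at least $\frac52\lambda\|x\|-9\lambda^2/a$, which proves (ii). If $\hat\theta\ne\beta$, then $\nabla f(\hat\theta)=-\lambda(\hat\theta-\beta)/\|\hat\theta-\beta\|$ has norm $\lambda$, which proves (iii). ∎

### A.2 Adaptivity and robustness

We allow positive weights $w_j$ and penalties $\lambda_j$ for use in Appendix C. Theorem 3.1 has $w_j=1$ and $\lambda_j=\lambda$.

**Lemma A.2.** *Let $(\hat\theta_1,\dots,\hat\theta_m,\hat\beta)$ minimize $\sum_jw_j[f_j(\theta_j)+\lambda_j\|\theta_j-\beta\|]$, and let $r>0$. Suppose that for each $j\in S$, $f_j$ is $(\gamma,r)$-regular and $\max\{\|\nabla f_j(\gamma)\|,ar\}\le\lambda_j/2$. If*

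$$\Big\|\sum_{j\in S}w_j\nabla f_j(\gamma)\Big\|+\sum_{j\notin S}w_j\lambda_j\le\frac{ar}2\sum_{j\in S}w_j,\tag{A.1}$$

*then $\|\hat\theta_j-\gamma\|\le8r$ for all $j\in S$.*

*Proof.* Let $u=\hat\beta-\gamma$. For $j\in S$, the right side of (R1) is $\lambda_j$-Lipschitz in $x$. Therefore

$$f_j(\hat\theta_j)-f_j(\gamma)+\lambda_j\|\hat\theta_j-\hat\beta\|\ge\langle\nabla f_j(\gamma),u\rangle+ar(\|u\|-r).\tag{A.2}$$

Move $\hat\beta$ and $\{\hat\theta_j\}_{j\in S}$ to $\gamma$, and leave the other tasks in place. This cannot lower the objective, so the weighted sum over $S$ of the left sides of (A.2) is at most $\|u\|\sum_{j\notin S}w_j\lambda_j$. By (A.1),

$$ar(\|u\|-r)\le\tfrac12ar\|u\|.$$

Thus $\|u\|\le2r$, and Lemma A.1(i) finishes the proof. ∎

## Appendix B. Proof of Theorem 3.1

### B.1 Concentration

We use three textbook facts [Ver12, Lemma 5.2 and Propositions 5.10 and 5.16]. For $0<h\le1$, the unit sphere of $\mathbb R^d$ has an $h$-net of size at most $(3/h)^d$. For independent centered variables $X_1,\dots,X_N$, the inequalities of Hoeffding and Bernstein state that

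$$\mathbb P\Big(\Big|\sum_ib_iX_i\Big|\ge s\Big)\le\exp\Big(1-\frac{cs^2}{\kappa^2\sum_ib_i^2}\Big)\quad\text{if all }\|X_i\|_{\psi_2}\le\kappa,$$

$$\mathbb P\Big(\Big|\frac1N\sum_iX_i\Big|\ge s\Big)\le2\exp\Big(-cN\min\Big\{\frac{s^2}{\kappa^2},\frac s\kappa\Big\}\Big)\quad\text{if all }\|X_i\|_{\psi_1}\le\kappa.$$

Let $\bar X$ be the average of $N$ independent centered vectors in $\mathbb R^d$ with $\psi_2$-norms at most $\sigma$. Hoeffding's inequality on a $1/2$-net gives a constant $C'\ge1$ such that

$$\mathbb P\big(\|\bar X\|>C'\sigma\sqrt{(d+s)/N}\big)\le e^{-s}/4,\qquad s\ge0.\tag{B.1}$$

Difference quotients of convex functions are monotone, so $\mathbb E\nabla f_j=\nabla F_j$ inside $B(\theta_j^\star,M)$. In particular, $g_j:=\nabla f_j(\theta_j^\star)$ is centered.

**Lemma B.1.** *Fix $j$, $\gamma$ and $r\ge0$ with $\|\gamma-\theta_j^\star\|+4r\le M$. Then $f_j$ is $(\gamma,r)$-regular with probability at least $1-e^{Cd-cn}$.*

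*Proof.* The case $r=0$ is convexity, so let $r>0$. The function

$$D(x)=f_j(\gamma+x)-f_j(\gamma)-\langle\nabla f_j(\gamma),x\rangle=\int_0^1(1-s)\,x^\top\nabla^2f_j(\gamma+sx)\,x\,ds$$

is convex and nonnegative, with $D(0)=0$. For fixed $\|x\|\le4r$, it is an average of $n$ i.i.d. variables with mean between $\rho\|x\|^2/2$ and $L\|x\|^2/2$. After centering, their $\psi_1$-norms are at most $\tau^2\|x\|^2/2$, by Minkowski's inequality. Bernstein's inequality gives, with probability at least $1-2e^{-cn}$,

$$\rho\|x\|^2/4\le D(x)\le L\|x\|^2.\tag{B.2}$$

Let $\mathcal N$ be an $(a/A)$-net of the unit sphere of size at most $(3A/a)^d$. With probability at least $1-e^{Cd-cn}$, (B.2) holds on $r\mathcal N\cup4r\mathcal N$. We work on this event.

Every unit vector has inner product at least $1/2$ with some point of $\mathcal N$, so the convex hull of $4r\mathcal N$ contains $B(0,2r)$. Hence $D\le16Lr^2=Ar^2$ on that ball. For $\|x\|\le r$ and $\|y\|=1$,

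$$r\langle\nabla D(x),y\rangle\le D(x+ry)-D(x)\le Ar^2,$$

which is (R2).

A point $x$ of norm $r$ lies within $ar/A$ of $r\mathcal N$. By (B.2) and (R2), $D(x)\ge\rho r^2/4-ar^2=ar^2$. Convexity along rays then gives $D(x)\ge ar\|x\|$ whenever $\|x\|\ge r$. Since $D\ge0$ everywhere, (R1) follows. ∎

### B.2 Completing the proof

Call the tasks *close* if $A\delta+2\varepsilon\lambda\le\lambda/8$. In that case $|S|\ge m/2$, and we put

$$\nu=C'\sigma\sqrt{\frac{d+t}{n|S|}},\qquad r=\frac2a(\nu+A\delta+2\varepsilon\lambda).$$

Take $C_1\ge8C'$. Then $\nu\le C'\eta\le\lambda/8$ and $ar\le\lambda/2$.

**Step 1: the event.** We require, for every $j$, that $\|g_j\|\le C'\eta$ and that $f_j$ be $(\theta_j^\star,3\lambda/a)$-regular. If the tasks are close, we also require that $\|\sum_{j\in S}g_j\|\le\nu|S|$, and that each $f_j$ with $j\in S$ be regular at

$$(\theta_j^\star,\delta),\qquad(\theta^\circ,r),\qquad(\theta^\circ,8r).$$

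By (B.1), the gradient bounds fail with probability at most $e^{-t}/2$. All the radii are non-random and at most $4\lambda/a$, so Lemma B.1 applies once $C_2$ is small enough that $20\lambda/a\le M$. The range of $\lambda$ forces $n>(C_1/C_2)^2q$. For large $C_1$, regularity therefore fails with probability at most $4me^{Cd-cn}\le e^{-t}/4$. Assume from now on that all the requirements hold.

**Step 2: all tasks.** Each $\hat\theta_j$ minimizes $f_j(\cdot)+\lambda\|\cdot-\hat\beta\|$. Lemma A.1(ii) gives $\|\hat\theta_j-\theta_j^\star\|\le6\lambda/a$, which is (3.2). If the tasks are not close, then $\lambda\lesssim\min\{\delta,\lambda\}+\varepsilon\lambda$, and (3.1) follows too.

**Step 3: close tasks.** By (R2), $\|\nabla f_j(\theta^\circ)-g_j\|\le A\delta$ for $j\in S$. Hence $\|\nabla f_j(\theta^\circ)\|\le\lambda/4$ and

$$\Big\|\frac1{|S|}\sum_{j\in S}\nabla f_j(\theta^\circ)\Big\|+\frac{\lambda|S^c|}{|S|}\le\nu+A\delta+2\varepsilon\lambda=\frac{ar}2 .$$

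Lemma A.2 gives $\|\hat\theta_j-\theta^\circ\|\le8r$, so $\|\hat\theta_j-\theta_j^\star\|\le8r+\delta$ for $j\in S$. Since $\delta\lesssim\lambda$ here, this proves (3.1). No property of $\{f_j\}_{j\notin S}$ was used to obtain (3.1).

In both cases, squaring and averaging (3.1) on $S$ and (3.2) on $S^c$ gives the second inequality in (3.3). The first holds because $\hat\theta_j\in B(\theta_j^\star,M)$, where $\nabla^2F_j\preceq LI$.

**Step 4: pooling.** Let $\varepsilon=0$ and $\delta\le C_3\lambda$. For small $C_3$ the tasks are close. By (R2) at $(\theta^\circ,8r)$,

$$\|\nabla f_j(\hat\theta_j)\|\le C'\eta+A\delta+8Ar\le(1+16A/a)(C'\eta+A\delta)<\lambda,$$

provided that $C_1$ is large and $C_3$ is small. Lemma A.1(iii) gives $\hat\theta_j=\hat\beta$ for all $j$. On such configurations the objective in (1.1) is the pooled loss, so $\hat\beta$ minimizes it. ∎

## Appendix C. Analysis of general sample sizes

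Let task $j$ have $n_j$ samples, and use $w_j=n_j$ and $\lambda_j=\lambda_0/\sqrt{n_j}$. For a nonempty $S\subseteq[m]$, put

$$N=\sum_{j=1}^mn_j,\quad N_S=\sum_{j\in S}n_j,\quad\bar n=\max_{j\in S}n_j,\quad\kappa_w=\frac{\sqrt{\bar n}}{N_S}\sum_{j\in S}\sqrt{n_j}\ge1 .$$

**Theorem C.1.** *Let Assumptions 3.1 and 3.2 hold. Suppose that $\sqrt{n_j}\|\theta_j^\star-\theta^\circ\|\le\delta_0$ for $j\in S$, and that $\sum_{j\notin S}\sqrt{n_j}\le\varepsilon N_S/\sqrt{\bar n}$. For suitable constants, if $C_1\sigma\sqrt q<\lambda_0<C_2\sigma\min_j\sqrt{n_j}$, then with probability at least $1-e^{-t}$ we have $\|\hat\theta_j-\theta_j^\star\|\lesssim\lambda_j$ for all $j$, and*

$$\|\hat\theta_j-\theta_j^\star\|\lesssim\sigma\sqrt{\frac{d+t}N}+\frac{\min\{\kappa_w\delta_0,\lambda_0\}+\varepsilon\lambda_0}{\sqrt{n_j}},\qquad j\in S.$$

*If $\varepsilon=0$ and $\kappa_w\delta_0\le C_3\lambda_0$, then also $\hat\theta_1=\dots=\hat\theta_m\in\operatorname{argmin}\sum_jn_jf_j$.*

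This recovers [DW23, Theorem D.2], whose risk bound follows by squaring and summing. The lower bound on $\lambda_0$ no longer involves $\kappa_w$.

*Proof.* Follow Appendix B.2 with

$$\Delta=A\kappa_w\delta_0+\varepsilon\lambda_0,\qquad\nu=C'\sigma\sqrt{\frac{d+t}{N_S}},\qquad r=\frac2a\Big(\nu+\frac\Delta{\sqrt{\bar n}}\Big),$$

and call the tasks close if $\Delta\le\lambda_0/8$. For task $j$, replace $n,\lambda,\delta$ by $n_j,\lambda_j,\delta_0/\sqrt{n_j}$, and weight the average of the $g_j$ by $n_j$. Since $\nu\le\lambda_0/(8\sqrt{\bar n})$, closeness implies $ar\le\lambda_j/2$ on $S$. Steps 1 and 2 then apply unchanged.

In Step 3, the left side of (A.1) divided by $N_S$ is at most

$$\nu+\frac{A\delta_0}{N_S}\sum_{j\in S}\sqrt{n_j}+\frac{\lambda_0}{N_S}\sum_{j\notin S}\sqrt{n_j}\le\frac{ar}2 .$$

So the error of task $j\in S$ is at most $8r+\delta_0/\sqrt{n_j}$. This is the claimed bound if $N\le2N_S$. Otherwise $N_S<\sum_{j\notin S}n_j\le\varepsilon^2N_S^2/\bar n$. Then $\nu\le\varepsilon\lambda_0/\sqrt{\bar n}$, and the bound holds again.

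In Step 4, $\|\nabla f_j(\hat\theta_j)\|\lesssim(\sigma\sqrt q+\kappa_w\delta_0)/\sqrt{n_j}$, which is below $\lambda_j$ for large $C_1$ and small $C_3$. ∎

## Appendix D. Proofs of Section 3.3

We use regularity at $O(\sqrt n)$ non-random pairs per task, named as they arise. Their radii and distances from $\theta_j^\star$ are $O(\lambda)$. As in Step 1 of Appendix B.2, all of them hold, together with $\max_j\|g_j\|\le C'\eta$, outside an event of probability $e^{-t}/2$.

Lemma A.1(ii) still gives $\|\hat\theta_j-\theta_j^\star\|\le6\lambda/a$. This settles both theorems when $K\delta>C_3\lambda$, so assume $K\delta\le C_3\lambda$. Let $h_j=\nabla f_j(\gamma_j^\star)$. Regularity at $(\theta_j^\star,\delta)$ gives

$$\|h_j-g_j\|\le A\delta,\qquad\|h_j\|\le\zeta:=C'\eta+A\delta .$$

We can make $K\zeta/\lambda$ as small as we wish through $C_1$ and $C_3$. In particular, $\zeta\le\lambda/4$ and $\|\hat\theta_j-\gamma_j^\star\|\le7\lambda/a$. The choice $\theta_j=\gamma_j=\gamma_j^\star$ is feasible in (3.4), so

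$$\sum_{j=1}^m\big[f_j(\hat\theta_j)-f_j(\gamma_j^\star)+\lambda\|\hat\theta_j-\hat\gamma_j\|\big]\le0.\tag{D.1}$$

### D.1 Proof of Theorem 3.2

Use regularity at $(\gamma_j^\star,r)$ with $r=2\zeta/a$. As in (A.2), the $j$th term of (D.1) is at least $\zeta(\|\hat\gamma_j-\gamma_j^\star\|-2r)$. Hence $\sum_j\|\hat\gamma_j-\gamma_j^\star\|\le2mr$, and each true cluster contains a task with $\|\hat\gamma_j-\gamma_j^\star\|\le2Kr/c_2\lesssim\lambda$.

So each $\beta_k^\star$ lies within $O(\lambda)$ of some $\hat\beta_{\pi(k)}$. For small $C_2$, separation makes $\pi$ a permutation and makes $\hat\beta_{\pi(z_j^\star)}$ the unique center nearest to $\hat\theta_j$. Optimality then forces $\hat z_j=\pi(z_j^\star)$.

With these labels, (3.4) splits into $K$ copies of (1.1), one on each true cluster. Apply Theorem 3.1 to each, with $\varepsilon=0$ and with $t+\log(4K)$ in place of $t$. ∎

### D.2 Proof of Theorem 3.3

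Let $P^\star=B^\star B^{\star\top}$ and $G=(g_1,\dots,g_m)$. Outside a further event of probability $e^{-t}/2$,

$$\max_j\|P^\star g_j\|\lesssim\sigma\sqrt{\frac{K+\log m+t}n},\qquad\|G\|\lesssim\sigma\sqrt{\frac{d+m+t}n}.\tag{D.2}$$

The first bound is (B.1) in dimension $K$. The second is Hoeffding's inequality for $y^\top Gy'$, with $y$ and $y'$ in $1/4$-nets of the two unit spheres.

Put $r_0=\sigma/\sqrt n$ and $D_j(x)=f_j(\gamma_j^\star+x)-f_j(\gamma_j^\star)-\langle h_j,x\rangle$. Use regularity at $(\gamma_j^\star,kr_0)$ for the integers $0\le k\le\lceil7\lambda/(ar_0)\rceil$. Choose a radius within $r_0$ of $\|x\|/2$ in (R1), and one in $[\|x\|,\|x\|+r_0]$ in (R2). For $\|x\|\le7\lambda/a$ this gives

$$a(\|x\|^2/4-r_0^2)\le D_j(x)\le A(\|x\|+r_0)^2,\qquad\|\nabla D_j(x)\|\le A(\|x\|+r_0).\tag{D.3}$$

Write $x_j=\hat\theta_j-\gamma_j^\star$ and $v_j=\hat\theta_j-\hat\gamma_j$.

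**Step 1: average error.** Let $\Pi$ project onto the span of all the $\hat\gamma_j$ and $\gamma_j^\star$, which has dimension at most $2K$. Since $(I-\Pi)x_j=(I-\Pi)v_j$, we have $\langle h_j,x_j\rangle\ge-\|\Pi h_j\|\|x_j\|-\zeta\|v_j\|$. Now (D.1), (D.3) and Young's inequality give

$$\frac1m\sum_j\big(\|x_j\|^2+\lambda\|v_j\|\big)\lesssim\omega^2:=r_0^2+\frac1m\sum_j\|\Pi h_j\|^2 .$$

Here $\omega\lesssim\zeta$, and also $\omega\lesssim r_0+\delta+\sqrt{K/m}\,\|G\|$.

**Step 2: the subspace.** Let $P$ project onto a $K$-dimensional space containing all the $\hat\gamma_j$. Since $P$ and $P^\star$ have equal rank, $s:=\|P-P^\star\|=\|(I-P)B^\star\|$. Let $y$ be a top right singular vector of $(I-P)B^\star$, and put $\alpha_j=|\langle y,z_j^\star\rangle|\le c_1$. Then

$$s\alpha_j\le\|(I-P)\gamma_j^\star\|\le\|x_j\|+\|v_j\|.$$

Multiply by $\alpha_j$ and average. With $\alpha^2=m^{-1}\sum_j\alpha_j^2\ge c_2/K$, Cauchy–Schwarz and Step 1 give $s\alpha^2\lesssim\alpha\omega+\omega^2/\lambda$. Since $K\omega\lesssim\lambda$, we obtain $s\lesssim\sqrt K\omega$.

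**Step 3: individual errors.** Move $\hat\theta_j$ and $\hat\gamma_j$ to $P\gamma_j^\star$, which keeps the rank at most $K$. The vector $p_j=P\gamma_j^\star-\gamma_j^\star$ has norm at most $c_1s\le7\lambda/a$. By optimality,

$$D_j(x_j)+\langle h_j,x_j-p_j\rangle+\lambda\|v_j\|\le D_j(p_j).$$

Now $x_j-p_j=Px_j+(I-P)v_j$ and $\|h_j\|\le\lambda$. So (D.3) gives $\|x_j\|^2\lesssim\|Ph_j\|\|x_j\|+(s+r_0)^2$, and hence

$$\|x_j\|\lesssim\|Ph_j\|+s+r_0\lesssim\|P^\star g_j\|+\delta+\sqrt K\omega .$$

The last step uses $\|Ph_j\|\le\|P^\star g_j\|+s\|g_j\|+A\delta$ and $\|g_j\|\lesssim1$. The error bound follows from (D.2) and Step 1.

Finally, $\|x_j\|\lesssim\sqrt K\zeta$, so $\|\nabla f_j(\hat\theta_j)\|\lesssim\sqrt K\zeta$ by (D.3). This is below $\lambda$ when $K\zeta/\lambda$ is small, and Lemma A.1(iii) gives $v_j=0$. ∎

## Appendix E. A technical lemma on uniqueness

None of the preceding proofs uses this appendix. It shows that the additional hypotheses of [DW23] make the pooled minimizers unique.

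**Lemma E.1.** *Let Assumptions 3.1 and 3.2 hold. Suppose that $\nabla^2\ell_j(\cdot,\xi)$ is $Q_j(\xi)$-Lipschitz on $B(\theta_j^\star,M)$, with $\mathbb EQ_j\le C_Qd^p$ for constants $C_Q,p$. If every task has at least $Cd(1+t+\log(dm))$ samples, then with probability at least $1-e^{-t}/4$, each $f_j$ is strictly convex on $B(\theta_j^\star,M)$.*

*Proof.* Put $H=8me^tC_Qd^p$. By Markov's inequality, every $\nabla^2f_j$ is $H$-Lipschitz on its ball, except with probability $e^{-t}/8$. Take a $\rho/(4H)$-net of interior points in each ball, with log-cardinality $O(d(1+t+\log(dm)))$.

At each net point, $\mathbb E\nabla^2f_j=\nabla^2F_j$ by dominated convergence. Bernstein's inequality on a $1/4$-net of the sphere gives $\|\nabla^2f_j-\nabla^2F_j\|\le\rho/2$ there, except with probability $e^{Cd-cn_j}$. A union bound costs at most $e^{-t}/8$ and gives $\nabla^2f_j\succeq\rho I/4$ throughout each ball. ∎

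For $m\ge2$, the conditions on $n$, $t$ and $\lambda$ in [DW23] imply this sample size. The proofs of Theorems 3.1, 3.2 and C.1 fail with probability at most $3e^{-t}/4$, which leaves room for this event. They place a pooled minimizer in the interior of $B(\theta_j^\star,M)$, where the pooled loss is then strictly convex. That minimizer is therefore unique.
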